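# The Price of Tuning the Anchor: Tight Dynamic Regret Bounds with Untrusted Decision Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online convex optimization with untrusted decision predictions and ask whether a learner can match Online Anchor Mirror Descent (OA-MD) run with the best anchor strength in hindsight. Losses are $G$-Lipschitz, $\beta$-smooth (with $\beta=\infty$ allowed) and fully observed, and the domain has diameter at most $D$. Take a set of at most $\lceil\log_2T\rceil+1$ step sizes whose smallest is at most $T^{-1/4}D/G$ and whose largest is $\bar\eta\le D/G$. For large $T$, the minimax excess dynamic regret over the best of these step sizes and the best anchor strength $\alpha\ge0$ is
$$\Theta\Big(GD\sqrt{T\log\log T}+G^2T\,(\bar\eta-2/\beta)_+\Big).$$
Up to the threshold $\bar\eta=2/\beta$, all anchor strengths can be matched with the same order of small-loss overhead that was previously obtained for $\alpha\in\{0,1\}$, and its iterated logarithm is necessary. Above the threshold, every learner pays a linear price. Without smoothness and with step size $D/G$, an anchor strength arbitrarily close to $1$ can have arbitrarily small dynamic regret while every learner suffers $\Omega(GDT)$. Our algorithm does not know $\beta$ and maintains $O(T\log T)$ experts. The lower bounds need at most two dimensions.

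## 1 Introduction

Dynamic regret compares an online learner with the sequence of per-round minimizers. When predictions of those minimizers are available, the learner must decide how far to trust them. W. Zhang, in *Dynamic Regret with Untrusted Decision Predictions via Heterogeneous Expert Aggregation* (cited below as [Z]), encodes this trust in one number. The OA-MD update of [Z] takes a gradient step of size $\eta$ and pulls the result toward the prediction with strength $\alpha$.

The strongest algorithm of [Z] runs AdaHedge over $O(\log T)$ step sizes, the two strengths $\alpha\in\{0,1\}$, and the predictions themselves. In units where $G=D=1$, if the best of these experts has dynamic regret $L$, the algorithm has dynamic regret
$$L+O\big(\sqrt{L\log\log T}+\log\log T\big).\tag{1}$$
That paper notes that optimizing over $\alpha$ is difficult because $\alpha$ changes the whole trajectory, and it leaves an adaptive choice to future work. The natural target is (1) with $L$ replaced by the regret of the best $\alpha\ge0$.

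We determine when this target can be reached. Under the assumptions of [Z] it cannot, whatever the algorithm. For $\beta$-smooth losses it can, provided the step sizes are at most $2/\beta$. Beyond that value, the cost per round is proportional to $\eta-2/\beta$. Table 1 lists the bounds.

**Table 1:** Excess dynamic regret over the best run, for $G=D=1$, $\eta\le1$ and large $T$. Here $\Lambda=\log\log T$, $\sigma=(\eta-2/\beta)_+$, and $L$ bounds the regret of the best run. The first two rows allow $O(\log T)$ step sizes.

| Result | Anchors | Conditions | Excess regret |
|---|---|---|---|
| [Z], Variant III | $\{0,1\}$ | any $\beta$ | $O(\sqrt{L\Lambda}+\Lambda)$ |
| Theorem 2 | all | any $\beta$ | $O(\sqrt{L\Lambda}+\Lambda+\sigma T)$ |
| Theorem 3(a) | all | affine losses, $\eta\le T^{-1/4}$, $\log_2\log_2T\le L\le T$ | $\Omega(\sqrt{L\Lambda})$ |
| Theorem 3(b) | all | $\beta=1$, $L=0$ | $\Omega(\Lambda)$ |
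| Theorem 4 | all | $\sigma\ge T^{-1/2}$ | $\Omega(\sigma T)$ |
| Theorem 5 | all | $\beta=\infty$, $\sqrt{(\log T)/T}\ll\eta\ll1$ | minimax value $(1+o(1))\eta T$ |

Our contributions are the following.

- We give one algorithm that competes with every anchor strength, including when the runs depend discontinuously on $\alpha$.
- We prove matching lower bounds against all full-information learners. One shows that the $\log\log T$ overhead is intrinsic to anchor tuning. The other gives the exact order of the cost of instability, even just above the threshold.
- For nonsmooth losses we find the leading constant in the range shown in Table 1. We also show that (1) cannot be extended to any neighborhood of $\alpha=1$.

## 2 Related Work

### 2.1 Dynamic Regret and Decision Predictions

Path-length bounds originate with Zinkevich (2003). L. Zhang et al. (2018) made them adaptive by aggregating a geometric grid of step sizes, and [Z] added predictions and anchors to the pool. In such results, the grid approximates the parameter that optimizes a regret *bound*. Our benchmark is the *realized* regret of each run, which a nearby parameter need not approximate.

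Our base experts take a gradient step and then apply the comparator's dynamics. This idea comes from the dynamic mirror descent of Hall & Willett (2013), whose analysis assumes nonexpansive dynamics. The dynamics here can expand, and we use the curvature gained in the extra step to pay for the expansion.

### 2.2 Competing with Families of Algorithms

Han et al. (2013) study regret against sets of strategies. Their examples include regularized least squares and, for linear losses, follow-the-regularized-leader. They name gradient descent families as a further direction. Lin et al. (2023) tune control policies online under a contraction assumption, and Wang et al. (2026) aggregate a finite set of forgetting factors under squared loss.

Gupta & Roughgarden (2017) show that a one-parameter family of greedy heuristics can be impossible to learn online. Theorem 5 borrows their device of nested parameter intervals. The stability threshold $2/\beta$ for gradient descent is classical. We know of no published result that determines the minimax cost of anchor tuning on either side of it.

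### 2.3 Expert Aggregation and Chaining

We use AdaHedge (De Rooij et al., 2014) as a black box. Aggregating along a tree of finer and finer covers is the chaining method of Cesa-Bianchi & Lugosi (1999); see also Gaillard & Gerchinovitz (2015). Our lower bounds use blocks of random signs followed by selection of the favored experts, as in Ben-David et al. (2009). The interval-covering step in Theorem 4 is standard in one-dimensional dynamics (Li & Yorke, 1975). The additional difficulty here is that the losses that separate the runs also move them and charge them.

## 3 Problem Setup

In round $t\in[T]$, the learner sees a prediction $\tilde x_t\in\mathcal K$, plays $x_t\in\mathcal K$, and then observes the function $f_t$. Predictions are arbitrary.

### 3.1 Assumptions

**Assumption 1.** $\mathcal K\subset\mathbb R^d$ is a nonempty compact convex set of Euclidean diameter at most $D$.

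**Assumption 2.** Each $f_t:\mathbb R^d\to\mathbb R$ is convex, and its subgradients at points of $\mathcal K$ have norm at most $G$. We fix any selection $g_t(x)\in\partial f_t(x)$.

**Assumption 3.** Each $f_t$ has a $\beta$-Lipschitz gradient on $\mathbb R^d$, where $\beta\in(0,\infty]$. The value $\beta=\infty$ imposes no condition, and then $1/\beta=0$.

Step sizes lie in $(0,D/G]$, as in the pool of [Z]. **From now on we take $G=D=1$.** To restore units, replace $\eta$ by $\eta G/D$ and $\beta$ by $\beta D/G$, and multiply regrets by $GD$.

### 3.2 Performance Measure

The learner's dynamic regret is $\mathrm{DReg}_T=\sum_t[f_t(x_t)-\min_{\mathcal K}f_t]$. All OA-MD runs start at a common known point $x_{\rm init}$. The run with parameters $(\eta,\alpha)$ moves from $x$ to
$$\arg\min_{y\in\mathcal K}\Big\{\eta\langle g_t(x),y\rangle+\alpha\|y-\tilde x_t\|^2+\tfrac12\|y-x\|^2\Big\}.$$
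Let $\Pi$ be the projection onto $\mathcal K$, and call $a=2\alpha/(1+2\alpha)$ the *anchor weight*. Completing the square shows that the update is $x\mapsto A_{t,a}S_tx$, where
$$S_tx=x-\eta g_t(x),\qquad A_{t,a}u=\Pi\big((1-a)u+a\tilde x_t\big).\tag{2}$$

Write $R_T(\eta,\alpha)$ for the dynamic regret of this run. For a finite set $H\subset(0,1]$, the *price of tuning* is
$$V_T(H,\beta)=\sup_{d,\mathcal K,x_{\rm init}}\ \inf_{\text{learner}}\ \sup_{(\tilde x_t,f_t)_{t\le T}}\Big(\mathbb E\,\mathrm{DReg}_T-\inf_{\eta\in H,\ \alpha\ge0}R_T(\eta,\alpha)\Big).$$
The learner may randomize and may know $T$, $H$ and $\beta$. Throughout,
$$\sigma(\eta)=(\eta-2/\beta)_+,\qquad J=\lceil\log_2T\rceil+1.$$

## 4 Algorithms

Above the stability threshold, two runs with almost equal anchors can separate exponentially fast. We therefore aggregate corrected runs, each of which competes with a whole interval of anchors.

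### 4.1 Base Experts

For a correction size $\gamma>0$, let $C_ty=\Pi(y-\gamma g_t(y))$. We create one expert for each
$$\eta\in H,\qquad \gamma=2^{-k}\ \ (0\le k<J),\qquad m\in\{1,\dots,2^k\}.$$
It starts at $x_{\rm init}$ and updates by
$$y^m_{t+1}=A_{t,a_m}S_tC_t\,y^m_t,\qquad a_m=(m\gamma)^2.\tag{3}$$

### 4.2 Meta-Algorithm

Fix $(\eta,\gamma)$ with $\gamma=2^{-k}$. Split the indices into the groups $\{1\}$ and $\{2^h+1,\dots,2^{h+1}\}$ for $0\le h<k$. Place each group, in order, at the leaves of a complete binary tree.

Each internal node runs AdaHedge on its two children and outputs the weighted average of their decisions. The loss assigned to a child is its value of $f_t$ minus the smallest such value among the children.

### 4.3 The Complete Framework

A top node runs AdaHedge in the same way over all tree roots and the $2J+1$ experts of Variant III of [Z]. It has $N\le |H|J^2+2J+1$ children.

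**Algorithm 1 (Chained anchor aggregation).** In each round:

1. Receive $\tilde x_t$ and compute all decisions from the leaves upward.
2. Play the decision of the top node and observe $f_t$.
3. Update every AdaHedge instance and every base expert.

A round uses $O(|H|T)$ gradients, function values and projections. The algorithm is deterministic and does not use $\beta$.

## 5 Main Results

We first state three lemmas, then the bounds for single experts and for the framework, and finally the lower bounds. The symbols $c>0$ and $T_0$ denote absolute constants.

### 5.1 Key Lemmas

The first two lemmas concern one round, so we drop the index $t$.

**Lemma 1 (Corrected step).** *If $\gamma>0$ and $\gamma\ge8\sigma(\eta)$, then for all $x,y\in\mathcal K$,*
$$\|SCy-Sx\|^2\le\|y-x\|^2-2\gamma\big(f(y)-f(x)\big)+17\gamma^2,\tag{4}$$
$$\|SCy-SCx\|^2\le\|y-x\|^2+68\gamma^2.\tag{5}$$

Without correction, the squared distance can grow by order $\eta\sigma$ in one step. Lemma 1 reduces this to order $\sigma^2$ when $\gamma$ is of order $\sigma$. This is why the final bound has the term $\sigma T$ in place of $\sqrt{\eta\sigma}\,T$.

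**Lemma 2 (Changing the anchor).** *If $0\le a'\le a\le1$, $a>0$ and $\|v-\tilde x\|\le2$, then for every $u$,*
$$\|A_au-A_{a'}v\|^2\le(1-a)\|u-v\|^2+16\big(\sqrt a-\sqrt{a'}\big)^2.$$

The condition on $v$ holds whenever $v=Sx$ with $x\in\mathcal K$.

**Lemma 3 (One node).** *Suppose a node has $n$ children whose decisions are within distance $s$ of each other in every round. If $R$ is the dynamic regret of any child, the node's dynamic regret $R'$ satisfies*
$$\sqrt{R'}\le\sqrt R+\sqrt{s\big(\tfrac{16}3\ln n+2\big)}.$$

Appendix A proves the three lemmas.

### 5.2 Individual Expert Bounds

**Theorem 1 (Corrected experts).** *Fix $\eta$ and $\gamma=2^{-k}\ge8\sigma(\eta)$.*

*(a) For every $\alpha\ge0$, some expert $y^m$ has dynamic regret at most $R_T(\eta,\alpha)+17\gamma T$.*

*(b) For all $m'<m$ and all $t$, $\ \|y^m_t-y^{m'}_t\|\le10(m-m')/m$.*

See Appendix B.1. Part (a) controls the approximation error, and part (b) makes the trees cheap to aggregate.

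### 5.3 Combined Guarantees

**Theorem 2 (All anchors at once).** *Let $R_{\rm pool}$ be the smallest dynamic regret in the Variant III pool of [Z], and let*
$$L^\circ=\min\Big\{R_{\rm pool},\ \inf_{\eta\in H,\,\alpha\ge0}\big[R_T(\eta,\alpha)+272\,\sigma(\eta)T\big]\Big\}.$$
*Under Assumptions 1–3, Algorithm 1 satisfies*
$$\sqrt{\mathrm{DReg}_T}\le\sqrt{L^\circ}+33+3\sqrt{\ln N}.$$

See Appendix B.2. For $|H|\le J$, squaring gives (1) with $L=L^\circ$. When $\max H\le2/\beta$, the algorithm therefore inherits the refined OA-MD bound of [Z, Theorem 2] for every $\eta\in H$ and every $\alpha$ simultaneously, up to the overhead in (1).

### 5.4 Lower Bounds

Each lower bound uses a random instance drawn independently of the learner's actions. It holds for every learner, regardless of computation.

**Theorem 3 (The iterated logarithm is necessary).** *Let $T\ge T_0$ and $\mathcal K=[-\frac12,\frac12]$.*

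*(a) Let $\eta\le T^{-1/4}$ and $\log_2\log_2T\le L\le T$. There is a random instance with affine losses on which every run has dynamic regret at most $L$, and*
$$\mathbb E\big[\mathrm{DReg}_T-\inf_\alpha R_T(\eta,\alpha)\big]\ge c\sqrt{L\ln\ln T}.$$

*(b) For any $\eta$, there is a random instance with $1$-smooth losses on which $\inf_\alpha R_T(\eta,\alpha)=0$ always and $\mathbb E\,\mathrm{DReg}_T\ge c\ln\ln T$.*

See Appendix B.3. The predictions oscillate, so only sufficiently strong anchors follow them. Changing the frequency performs a binary search among $\Theta(\log T)$ anchor scales. The predictions in these instances are inaccurate, so the theorem makes no claim about perfect predictions.

**Theorem 4 (The cost of instability).** *Let $T\ge T_0$, $\eta\le1$ and $\sigma(\eta)\ge T^{-1/2}$. On the square $[-\eta/6,\eta/6]^2$, there is a random instance with a constant prediction and $\beta$-smooth affine or quadratic losses for which*
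$$\mathbb E\big[\mathrm{DReg}_T-\inf_\alpha R_T(\eta,\alpha)\big]\ge c\,\sigma(\eta)T.$$

See Appendix B.4. Unstable steps magnify the differences among very weak anchors. Random affine losses then favor some of the runs, and the process repeats on those runs. Between bets, reflections and the walls of the square bring the runs back to the center without merging them. An unused third coordinate can be added to make the diameter exactly $1$.

**Theorem 5 (Nonsmooth losses).** *Let $\eta\le1$ and $T\ge3$.*

*(a) Let $\alpha_0\ge\eta$ and $\delta>0$. There is a random instance on $[-\frac12,\frac12]$, with zero predictions and losses $|x-c_t|$, on which some $\alpha\in(\alpha_0,\alpha_0+\delta)$ always has $R_T(\eta,\alpha)\le\delta$, while*
$$\mathbb E\,\mathrm{DReg}_T\ge\frac{\eta(T-2)}{1+2\alpha_0}-\delta.$$

*(b) With $M=\lceil\sqrt{T/\eta}\,\rceil$,*
$$\frac{\eta(T-2)}{1+2\eta}\le V_T(\{\eta\},\infty)\le\eta T+8+\sqrt{\tfrac12T\ln M}.$$

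See Appendix B.5. Theorems 2–4 together determine the minimax rate.

**Theorem 6 (The price of tuning).** *Let $T\ge T_0$ and $\beta\in(0,\infty]$. Let $H\subset(0,1]$ satisfy $|H|\le J$ and $\min H\le T^{-1/4}$. Then, with absolute constants,*
$$V_T(H,\beta)=\Theta\Big(\sqrt{T\ln\ln T}+T\,(\max H-2/\beta)_+\Big).$$

See Appendix B.6.

## 6 Examples

We illustrate the bounds in three settings from [Z], in the original units.

**Quadratic benchmarks.** The experiments of [Z] have $\beta=1$ and $G=D$, so the entire step-size grid is stable. Theorem 2 then matches every anchor strength with no term linear in $T$.

**The full grid without smoothness.** Take $\eta=D/G$ and $\alpha_0=1$ in Theorem 5(a). Every learner has expected dynamic regret close to $GDT/3$ or larger, while an arbitrarily small perturbation of $\alpha=1$ has almost none. No multiplicative constant can therefore repair the extension of (1) to all anchors.

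**The standard step size.** For $H=\{D/(G\sqrt T)\}$, Theorem 6 gives a price of $\Theta(GD\sqrt{T\log\log T})$, with or without smoothness.

## 7 Conclusion

For the step-size sets of Theorem 6, tuning the anchor has two costs. The first, $\sqrt{T\log\log T}$, comes from choosing among the time scales on which predictions can be averaged. The second, $T(\bar\eta-2/\beta)_+$, comes from the instability of the gradient step. One algorithm attains both, and neither can be reduced by more than a constant factor.

Our algorithm uses many more experts than that of [Z], and we have not determined how many are necessary. The rate for a single step size above $T^{-1/4}$ is also not fully determined when $\sigma(\eta)T$ is below $\sqrt{T\log\log T}$.

## A Proofs of Lemmas

### A.1 Proof of Lemma 1

Write $\sigma=\sigma(\eta)$ and $\Delta=\|g(y)-g(x)\|$. Convexity and smoothness give
$$\langle g(y),y-x\rangle\ge f(y)-f(x)+\frac{\Delta^2}{2\beta},\qquad\langle g(y)-g(x),y-x\rangle\ge\frac{\Delta^2}\beta$$
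(Nesterov, 2004, Theorem 2.1.5). For $\beta=\infty$, both follow from the subgradient inequality. Since projection is nonexpansive,
$$\|Cy-x\|^2\le\|y-x\|^2-2\gamma\big(f(y)-f(x)\big)-\gamma\Delta^2/\beta+\gamma^2,\tag{6}$$
$$\|Cy-Cx\|^2\le\|y-x\|^2-2\gamma\Delta^2/\beta+4\gamma^2.\tag{7}$$
Expanding the square in the same way gives, for $u,v\in\mathcal K$,
$$\|Su-Sv\|^2\le\|u-v\|^2+\eta\sigma\|g(u)-g(v)\|^2.\tag{8}$$
We apply (8) to $(u,v)=(Cy,x)$ and to $(u,v)=(Cy,Cx)$.

*Case $\eta\beta\ge4$.* Here $\eta\le2\sigma$, so the last term of (8) is at most $8\sigma^2\le\gamma^2/8$. Both claims follow from (6) and (7).

*Case $\eta\beta<4$.* Here $\eta\sigma\le\gamma/(2\beta)$ and $\eta\sigma\beta^2\le8$. The map $C$ moves a point by at most $\gamma$. Hence $\|g(u)-g(v)\|\le\Delta+j\beta\gamma$, with $j=1$ for the first pair and $j=2$ for the second. The last term of (8) is then at most
$$2\eta\sigma\Delta^2+2\eta\sigma j^2\beta^2\gamma^2\le\gamma\Delta^2/\beta+16j^2\gamma^2.$$
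Adding (6) gives (4), and adding (7) gives (5). ∎

### A.2 Proof of Lemma 2

Before projection, the two points differ by
$$(1-a)(u-v)+a\cdot\frac{a-a'}a(\tilde x-v).$$
By convexity, the squared norm of this vector is at most $(1-a)\|u-v\|^2+4(a-a')^2/a$. Finally, $a-a'\le2\sqrt a\,(\sqrt a-\sqrt{a'})$. ∎

### A.3 Proof of Lemma 3

Put $q=\frac{16}3\ln n+2$. For $n$ experts with losses in $[0,1]$, AdaHedge has regret at most $2\sqrt{L^*\ln n}+q$, where $L^*$ is the best cumulative loss (De Rooij et al., 2014, Theorem 8). The same paper shows that its weights are unchanged when all losses are multiplied by a positive constant.

The losses at our node lie in $[0,s]$, so its regret is at most $2\sqrt{sL^*\ln n}+sq$. The best child's assigned loss is at most its dynamic regret, so $L^*\le R$. Jensen's inequality now gives
$$R'\le R+2\sqrt{sR\ln n}+sq\le(\sqrt R+\sqrt{sq})^2.\qquad∎$$

## B Proofs of Theorems

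### B.1 Proof of Theorem 1

(a) Let $z_t$ be the run $(\eta,\alpha)$, with anchor weight $a$. Choose $m=\max\{1,\lceil\sqrt a/\gamma\rceil\}$, so that $0\le\sqrt{a_m}-\sqrt a\le\gamma$. Lemma 2 and (4) give
$$\|y^m_{t+1}-z_{t+1}\|^2\le\|y^m_t-z_t\|^2-2\gamma\big(f_t(y^m_t)-f_t(z_t)\big)+33\gamma^2.$$
The initial distance is zero. Summing over $t$ bounds the difference of the total losses by $33\gamma T/2$.

(b) Let $d_t=\|y^m_t-y^{m'}_t\|$. Lemma 2 and (5) give
$$d_{t+1}^2\le(1-a_m)d_t^2+68\gamma^2+16\gamma^2(m-m')^2.$$
Since $d_1=0$ and $m-m'\ge1$, induction yields $d_t^2\le84\gamma^2(m-m')^2/a_m=84(m-m')^2/m^2$. ∎

### B.2 Proof of Theorem 2

By Lemma 3 with $s=1$, the top node adds at most $\sqrt2+3\sqrt{\ln N}$ to the square root of any child's regret. This proves the comparison with $R_{\rm pool}$.

Now fix $(\eta,\alpha)$ and write $\sigma=\sigma(\eta)$. If $8\sigma>1$, then $\mathrm{DReg}_T\le T\le272\sigma T$ and we are done. Otherwise, let $\gamma$ be the smallest correction size in the grid with $\gamma\ge8\sigma$. Then $\gamma\le16\sigma+1/T$. By Theorem 1(a), some leaf has regret at most
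$$R_T(\eta,\alpha)+272\sigma T+17.$$

Consider a node at depth $j$ in the tree of the group $\{2^h+1,\dots,2^{h+1}\}$. Its leaves have $2^{h-j}$ consecutive indices, all larger than $2^h$. By Theorem 1(b), their convex hull has diameter at most $10\cdot2^{-j}$. This hull contains the decisions of both children.

Since $\frac{16}3\ln2+2<6$, Lemma 3 shows that the path from the leaf to its root adds at most
$$\sum_{j\ge0}\sqrt{60\cdot2^{-j}}<27$$
to the square root of the regret. The claim follows from $\sqrt{17}+27+\sqrt2<33$. ∎

### B.3 Proof of Theorem 3

**Predictions.** Let $x_{\rm init}=0$. Let $m=2^k$ be the largest power of two with $256^m\le T^{1/8}$. Then $k=\Theta(\ln\ln T)$ and $k\le\log_2\log_2T$. We use the anchor weights
$$a_i=16^{-2i}\ge T^{-1/8},\qquad i\in[m].$$

Divide time into $k$ stages of length $\ell=\lfloor T/k\rfloor$. Leftover rounds have zero loss and zero prediction. We maintain an interval of surviving indices, initially $[m]$, and halve it after each stage.

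In a given stage, let $j$ be the last index in the lower half of the interval. Call a survivor *fast* if $i\le j$ and *slow* otherwise. Set $\tilde x_t=s_t/2$, where $s_t\in\{\pm1\}$ alternates in segments of length $\tau=16^{2j+1}\le T^{1/8}$.

Call a round *eligible* if it is preceded by at least $\ell/2$ rounds of its stage and at least $\tau/2$ rounds of its segment. For large $T$, each stage has at least $T/(5k)$ eligible rounds.

Define gradient-free runs by $v^i_1=0$ and $v^i_{t+1}=(1-a_i)v^i_t+a_i\tilde x_t$. Consider an eligible round $t$. A fast index has $a_i\tau\ge16$, so
$$|v^i_t-s_t/2|\le e^{-8}.\tag{9}$$
A slow index has $a_i\tau\le1/16$. Every sum of consecutive predictions within the stage has absolute value at most $\tau/2$. Unrolling the recursion to the start of the stage and summing by parts gives
$$|v^i_t|\le e^{-a_i\ell/2}+a_i\tau/2\le\tfrac1{32}+o(1).\tag{10}$$

**Part (a).** Let $z^i_t$ be the OA-MD run with weight $a_i$. Nonexpansiveness gives $|z^i_{t+1}-v^i_{t+1}|\le(1-a_i)(|z^i_t-v^i_t|+\eta)$. Hence
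$$|z^i_t-v^i_t|\le\eta/a_i\le T^{-1/8}.\tag{11}$$

Put $n=\lfloor\min\{L,T/5\}/k\rfloor$, so that $n\ge L/(10k)$. In the first $n$ eligible rounds of each stage, use
$$f_t(x)=\xi_t(s_tx-\tfrac14),$$
with independent fair signs $\xi_t$. All other losses are zero. At most $L$ losses are nonzero, so every run has dynamic regret at most $L$. Every learner has expected total loss zero.

By (9)–(11), a survivor's loss in such a round is $\xi_t(\pm\frac14+e^i_t)$ with $|e^i_t|\le\frac1{16}$. The plus sign applies to fast survivors. Set $e^i_t=0$ for eliminated indices. Each $e^i_t$ is determined before $\xi_t$ is drawn.

Let $Z_q$ be the sum of the signs in stage $q$. Keep the slow half if $Z_q\ge0$, and the fast half otherwise. The last survivor has total loss at most
$$-\frac14\sum_{q=1}^k|Z_q|+\max_{i\in[m]}\sum_t\xi_te^i_t.$$
Khintchine's inequality gives $\mathbb E|Z_q|\ge\sqrt{n/2}$. Each sum inside the maximum is a martingale with $nk$ increments bounded by $1/16$. By the sub-Gaussian maximal inequality, the expected maximum is at most $\frac1{16}\sqrt{2nk\ln m}$. The expected excess regret is therefore at least
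$$k\sqrt n\Big(\frac1{4\sqrt2}-\frac{\sqrt{2\ln2}}{16}\Big)\ge\frac{k\sqrt n}{10}\ge c\sqrt{L\ln\ln T}.$$

**Part (b).** Use one nonzero loss per stage, in its first eligible round. A fresh fair coin selects the half that will survive. Set $c_t=s_t/2$ if it selects the fast half and $c_t=0$ otherwise, and let
$$f_t(x)=\tfrac12\big(|x-c_t|-\tfrac1{16}\big)_+^2.$$
By (9), (10) and induction, the last survivor always has zero loss and zero gradient, and it coincides with its gradient-free run.

The two possible values of $c_t$ are $1/2$ apart. By convexity, the learner's expected loss is at least $\frac12(\frac3{16})^2$ in each of the $k$ stages. ∎

### B.4 Proof of Theorem 4

**Parameters.** Write $\sigma=\sigma(\eta)$ and set
$$h=\frac\eta6,\qquad n=2\Big\lceil\frac\eta\sigma\Big\rceil,\qquad\lambda=4^{1/n},\qquad r=\frac{\eta}{2500\sqrt n},\qquad B=\Big\lfloor\frac T{20n}\Big\rfloor.$$
Then $2\le n\le4\eta/\sigma\le4\sqrt T$ and $\lambda\le2$. For large $T$ we also have
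$$r\ge8T^{-2},\qquad B\ge\frac{\sigma T}{160\eta}\ge\frac{\sqrt T}{160}.\tag{12}$$

Write points of $\mathcal K=[-h,h]^2$ as $(u,v)$. Take $x_{\rm init}=(0,0)$ and $\tilde x_t=(h,0)$ throughout. We use only anchor weights $a\in[0,\bar a]$, where $\bar a=T^{-3}$.

There are four kinds of loss. In the table, $c$ is a current center and $\zeta,\xi$ are fresh fair signs. The last column shows the update with $a=0$, for the small offsets $s$ used below. The function $\operatorname{clip}$ is the projection onto $[-h,h]$.

| Name | Loss | Anchor-free update |
|---|---|---|
| Stretch | $\frac{1+\lambda}{2\eta}(u-c)^2+\frac1{2\eta}v^2$ | $(c+s,v)\mapsto(c-\lambda s,0)$ |
| Swap | $\frac1{2\eta}(u-c-v)^2$ | exchanges $(c+s,0)$ and $(c,s)$ |
| Reset | $\zeta c(u-c)/\eta$ | $(c,s)\mapsto(\operatorname{clip}(c-\zeta c),s)$ |
| Bet | $\xi u/12$ | $(s,0)\mapsto(s-\xi h/2,0)$ |

We will have $|c|\le h$ always, and $|c|\le3h/4$ in stretch rounds. All four losses then have gradient norm at most $1$ on $\mathcal K$. Each vanishes somewhere in $\mathcal K$, so each is bounded by $1$ in absolute value there.

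The largest curvature is $(1+\lambda)/\eta$. This is at most $\beta$, because for finite $\beta$,
$$\ln\lambda\le\frac\sigma\eta=\frac{\eta\beta-2}{\eta\beta}\le1-\frac1{\eta\beta-1}\le\ln(\eta\beta-1).$$

Every loss is either nonnegative or a fresh sign times a function determined by the past. Hence every learner has nonnegative expected total loss. It remains to show that the best run has expected total loss $-\Omega(\sigma T)$.

For a fixed loss sequence, the iterates are continuous in $a$. We use the following elementary fact: if the continuous image of a compact interval contains a compact interval $U$, then some compact subinterval is mapped exactly onto $U$.

**Warm-up.** Repeat the stretch loss with $c=0$. Put $\mu_a=(1-a)\lambda$. While projection is inactive, the run with weight $a$ is at $(u_t(a),0)$ after $t$ rounds, where
$$u_t(a)=\frac{ah}{1+\mu_a}\big(1-(-\mu_a)^t\big).$$
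Stop at the first odd $t_0$ with $u_{t_0}(\bar a)\ge2r$. Since $\mu_{\bar a}^n\ge2$, we have $t_0=O(n\ln T)=o(T)$. Since $u_1(\bar a)<2r$ and $\mu_{\bar a}\le2$, minimality gives $u_{t_0}(\bar a)<8r$.

For $t\le t_0$ and $a\le\bar a$, using $\lambda^{t_0}\le2\mu_{\bar a}^{t_0}$,
$$|u_t(a)|\le\bar ah(1+\lambda^{t_0})\le6u_{t_0}(\bar a)<48r<h.$$
So projection is indeed inactive, and each run pays $O(t_0r^2/\eta)=O(\eta\ln T)$. As $u_{t_0}(0)=0$, the following invariant now holds with $c=r$.

> **Invariant.** There is a compact interval $I$ of weights whose runs have first coordinates filling exactly $[c-r,c+r]$, and $|c|\le3h/4$.

**One block.** For each $a\in I$, define an *ideal run* for the block. It starts with the same first coordinate as the actual run and with second coordinate zero, and it uses anchor-free updates.

The block begins with $n$ stretch rounds. Since $n$ is even, the ideal runs then occupy the points $(c+s,0)$, with $s=s(a)$ filling $[-4r,4r]$. Next, repeat the following steps $n$ times.

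1. Apply a swap. The ideal runs move to $(c,s)$.
2. Apply resets, replacing $c$ by $\operatorname{clip}(c-\zeta c)$ after each, until $\zeta=1$. Now $c=0$. The ideal runs pay nothing in these rounds and end at $(0,s)$.
3. Apply a swap. The ideal runs move to $(s,0)$.
4. Apply a bet and set $c=-\xi h/2$. The ideal runs pay $\xi s/12$ and move to $(c+s,0)$.

Since $4r<h/4$, projection affects the ideal runs only through the clipping in step 2. Let $Z$ be the sum of the $n$ betting signs. Each stretch costs an ideal run at most $24r^2/\eta$, and each swap at most $8r^2/\eta$. Its loss over the block is therefore at most
$$\frac{sZ}{12}+\frac{40nr^2}\eta.\tag{13}$$

**Actual runs.** From any point, the anchored and anchor-free updates differ by at most $2T^{-3}$. The anchor-free stretch map is $\lambda$-Lipschitz and ignores the second coordinate. The other three maps are $1$-Lipschitz. The product of these constants over a block is $4$.

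Thus, from the first update of a block up to round $T$, the actual and ideal runs of that block differ by at most $4\cdot T\cdot2T^{-3}=8T^{-2}$. At the start of a block they differ only in the second coordinate. That difference is at most $8T^{-2}$ by the bound for the previous block, and it is zero after the warm-up. In particular, errors do not compound across blocks.

By (12), the actual first coordinates cover $[c-3r,c+3r]$ at the end of the block. If $Z\ge0$, keep a subinterval of $I$ mapped onto $[c-3r,c-r]$. Otherwise, keep one mapped onto $[c+r,c+3r]$. Move $c$ to the midpoint of the chosen image. The invariant is restored, because $h/2+2r\le3h/4$. Every retained weight satisfies
$$sZ\le-(r-8T^{-2})|Z|.\tag{14}$$

**Summation.** Run $B$ blocks, stopping at round $T$ if necessary and padding with zero losses otherwise. Draw all signs in advance, so that the sums $Z_1,\dots,Z_B$ are defined in either case.

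Apart from resets, the blocks use $4nB\le T/5$ rounds. The number of resets is the number of fair tosses needed for $nB\le T/20$ successes. By Hoeffding's inequality, it exceeds $T/2$ with probability $e^{-\Omega(T)}$. So all blocks finish except on an event of that probability.

When they finish, choose a weight in the last interval. It satisfies (13) and (14) in every block, and passing from ideal to actual losses costs $O(1/T)$ in total. On the exceptional event, any run's total loss and $\sum_b|Z_b|$ are both at most $T$. Using $\mathbb E|Z_b|\ge\sqrt{n/2}$, the expected total loss of the best run is at most
$$-B\Big(\frac r{12}\sqrt{\frac n2}-\frac{40nr^2}\eta\Big)+O(\eta\ln T)\le-10^{-5}B\eta+O(\eta\ln T).$$
By (12), this is $-\Omega(\sigma T)$ for large $T$. ∎

### B.5 Proof of Theorem 5

**Part (a).** Let $x_{\rm init}=0$ and $\varepsilon=\min\{\frac14,\frac\delta{3T}\}$. Parametrize runs by $b=1/(1+2\alpha)$, and put $b_0=1/(1+2\alpha_0)$. Begin with a nonempty open interval of values $b\in(b_0-\varepsilon,b_0)$ whose anchors lie in $(\alpha_0,\alpha_0+\delta)$.

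Since $\alpha\ge\eta$, we have $b(\frac12+\eta)\le\frac12$, so projection is never active. Away from the kink of the loss, the update is
$$z_{t+1}(b)=b\big(z_t(b)-\eta\operatorname{sgn}(z_t(b)-c_t)\big).$$

Set $c_1=\varepsilon$. At the start of each round $t\ge2$, we will have an open interval of values $b$ that share a sign history. On it, $z_t(b)=\eta\sum_{j=1}^{t-1}\pm b^j$ is a nonconstant polynomial.

Choose an open subinterval on which this polynomial is strictly monotone and varies by at most $\varepsilon$. Let $c_t$ be its value at the midpoint. Draw a fresh fair sign $\xi_t$, and retain the open half on which $\operatorname{sgn}(z_t(b)-c_t)=\xi_t$.

Every run in the final interval avoids all kinks and loses at most $\varepsilon$ per round. Its dynamic regret is at most $\delta$.

For $2\le t<T$, the construction gives
$$|c_{t+1}-b_0(c_t-\eta\xi_t)|\le3\varepsilon.$$
The sign $\xi_t$ is independent of everything the learner has seen when it plays $x_{t+1}$. By the triangle inequality, $\mathbb E|x_{t+1}-c_{t+1}|\ge b_0\eta-3\varepsilon$. Every loss has minimum zero on $\mathcal K$, so summing proves (a).

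**Part (b).** For the lower bound, take $\alpha_0=\eta$ in (a) and let $\delta\to0$.

For the upper bound, create one expert for each weight $a_m=(m/M)^2$, $m\in[M]$, starting at $x_{\rm init}$. From its current point $y$, the expert computes
$$p=\Pi(y-\eta g_t(y)),\qquad w=\arg\min_{x\in\mathcal K}\big\{\eta f_t(x)+\tfrac12\|x-p\|^2\big\},$$
and moves to $A_{t,a_m}w$.

Optimality gives $p=w+\eta q$, where $q$ is a subgradient at $w$ of $f_t$ plus the indicator function of $\mathcal K$. For $z\in\mathcal K$ and $g=g_t(z)$, monotonicity of this subdifferential yields
$$\|w-S_tz\|^2-\|p-z\|^2=2\eta\langle w-z,g-q\rangle+\eta^2\big(\|g\|^2-\|q\|^2\big)\le\eta^2.$$

Let $z_t$ be any run, with weight $a$. Choose $m$ with $0\le\sqrt{a_m}-\sqrt a\le1/M$, and let $y_t$ be the corresponding expert. The last display, (6) with $\gamma=\eta$, and Lemma 2 give
$$\|y_{t+1}-z_{t+1}\|^2\le\|y_t-z_t\|^2-2\eta\big(f_t(y_t)-f_t(z_t)\big)+2\eta^2+16\eta/T.$$
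Summing shows that this expert's total loss exceeds the run's by at most $\eta T+8$. Hedge over the $M$ experts adds at most $\sqrt{\frac12T\ln M}$ (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). ∎

### B.6 Proof of Theorem 6

Put $\bar\sigma=\sigma(\max H)$ and $Q=33+3\sqrt{\ln N}=O(\sqrt{\ln\ln T})$. Since $L^\circ\le R_{\rm pool}\le T$, squaring Theorem 2 gives
$$V_T(H,\beta)\le272\,\bar\sigma T+2Q\sqrt T+Q^2.$$

Affine losses are $\beta$-smooth for every $\beta$. Theorem 3(a), with $\eta=\min H$ and $L=T$, therefore gives $V_T\ge c\sqrt{T\ln\ln T}$. If $\bar\sigma<T^{-1/2}$, then $\bar\sigma T<\sqrt T$ and this already matches the upper bound. Otherwise, Theorem 4 with $\eta=\max H$ also gives $V_T\ge c\,\bar\sigma T$. The larger of the two lower bounds is at least half their sum. ∎
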